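\documentclass[11pt]{article}
\usepackage[margin=.89in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}

\title{Lowering the BBP Threshold by Pruning During Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marchenko--Pastur (MP) pruning of a deep neural network (DNN) is applied many times during training, but its theory describes a single pruning of a spiked matrix $W=R+S$. We ask what becomes of the spiked model when the pruning is repeated. We answer this for noisy gradient descent whose unpruned equilibrium is exactly $R+S$. If an $N\times M$ layer is pruned to rank $r$ at vanishing intervals, its bulk is again MP, with aspect ratio $r/(N+M-r)$. We find the outliers, the singular vector overlaps and the detection threshold. For $M/N\to c$, the threshold falls from the Baik--Ben Arous--P\'ech\'e (BBP) value $c^{1/4}$ towards $\sqrt{c/(1+c)}$ as more is pruned. Thus pruning during training recovers signals that pruning after training erases. For a square layer pruned to rank one, we also find the sharp threshold for every pruning interval. It beats the BBP value exactly when the interval is shorter than the logarithm of the golden ratio.
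\end{abstract}

\tableofcontents

\section{Introduction}

DNNs are trained by noisy gradient methods, and their weight matrices keep a visible trace of randomness. The spectrum of a trained layer often consists of a bulk that fits the MP distribution and a few outliers \cite{MM,STR}. Random matrix theory (RMT) describes this by the spiked model $W=R+S$, where $R$ is noise and $S$ has low rank. A component of $S$ produces an outlier only if it exceeds the BBP threshold \cite{BBP,BGN}.

Berlyand, Sandier, Shmalo and Zhang \cite{BSSZ} turned this picture into an algorithm. Every few epochs they delete a portion of the singular values below the MP edge and then resume training. They stress that the pruning takes place during training. They also report that some of the bulk must be retained, since deleting all of it can inhibit learning. Their Pruning Theorem bounds the damage done by one truncation of $R+S$. However, once the layer has been truncated it no longer has this form. This leads to our question:
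\begin{quote}
\textit{What replaces the MP distribution and the BBP threshold when pruning alternates with training? Can it reveal a signal that is hidden in the bulk of the unpruned layer?}
\end{quote}

The subsequent works \cite{BBOS1,BBOS2} bound the effect of pruning on the loss and give conditions under which the random part of a layer vanishes. They take the additive decomposition of the layer as a hypothesis. The outlier formulas for the additive model were extended to signals of growing rank in \cite{Sh}. The evolution of weight spectra without pruning is studied in \cite{ALP,LPB}.

Several works are closer to ours in method. Langevin dynamics on positive semidefinite matrices of fixed rank was developed as a sampling tool in \cite{YZLMZ}. The Gaussian measure on rectangular matrices of fixed rank was studied in \cite{Be}, and we claim no novelty for our equilibrium in the absence of data. Phase transitions for online subspace tracking are reviewed in \cite{BCL}. We borrow from \cite{BCESZ,LMRRW} the idea of analyzing a Markov process through its time-averaged Fisher information, without proving that it mixes.

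\textit{In contrast with the earlier theory of MP-based pruning, we derive the spectrum of the repeatedly pruned layer from the dynamics.} To our knowledge, the resulting thresholds, outliers and overlaps are new. They are not those of an additive model with a modified bulk, which would move the threshold in the opposite direction (Remark \ref{rem:add}). Our results concern a model with isotropic gradient noise, and we report no numerical experiments.

Section \ref{sec:back} recalls the spiked model and Section \ref{sec:alg} describes the algorithm. Section \ref{sec:res} states the results. The proofs are in the appendices.

\section{Background on Spiked Weight Layers}\label{sec:back}

A \emph{Gaussian matrix} always has i.i.d.\ $N(0,1/N)$ entries. We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\ip\cdot\cdot$ for the Frobenius norm and inner product. Let $R$ be an $N\times M$ Gaussian matrix with $M/N\to c\in(0,\infty)$. Let
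\[
S=\sum_{i=1}^d\theta_iu_iv_i^T,\qquad \theta_1\ge\dots\ge\theta_d\ge0,
\]
be a singular value decomposition (SVD), with $d$ and the $\theta_i$ fixed. We denote the singular values and vectors of the layer $W$ by $\sigma_i',u_i',v_i'$.

Take $W=R+S$. If $\theta_i\le c^{1/4}$, then $\sigma_i'$ tends to the MP edge $1+\sqrt c$. If $\theta_i>c^{1/4}$ is simple, then by \cite{BGN}
\begin{equation}\label{classical}
\sigma_i'^2\to\frac{(1+\theta_i^2)(c+\theta_i^2)}{\theta_i^2},\qquad
\ip{u_i'}{u_i}^2\to\frac{\theta_i^4-c}{\theta_i^2(\theta_i^2+1)},\qquad
\ip{v_i'}{v_i}^2\to\frac{\theta_i^4-c}{\theta_i^2(\theta_i^2+c)}.
\end{equation}

We model the training of one layer by noisy gradient descent with $L2$ regularization:
\begin{equation}\label{train}
dW=-\nabla L(W)\,dt+\sqrt{2/N}\,d\mathbf B_t,\qquad L(W)=\tfrac12\|W\|_F^2+\ell(W).
\end{equation}
Here $\mathbf B_t$ is a matrix of independent standard Brownian motions and $\ell$ is the loss on the data. The \emph{basic loss} is $\ell(W)=-\ip SW$, so that $L=\frac12\|W-S\|_F^2$ up to a constant. For this loss the equilibrium of \eqref{train} is exactly $R+S$. Hence training followed by pruning at the MP edge loses every component with $\theta_i\le c^{1/4}$.

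\section{The Pruning Algorithm}\label{sec:alg}

Fix $r<\min(N,M)$, and let $\Pi_r$ set all but the $r$ largest singular values of a matrix to zero. Algorithm \ref{alg} is a version of Algorithm 1 of \cite{BSSZ}. We hold the retained portion constant, and we omit the goodness of fit test and the splitting of the layer into two factors.

\begin{algorithm}[h]
\caption{Training with repeated pruning}\label{alg}
\begin{algorithmic}[1]
\Require a rank $r$, a pruning interval $h>0$, and an initial matrix $W_0$ of rank $r$.
\For{$k=0,1,2,\dots$}
\State Train all $NM$ weights by \eqref{train} for time $h$, starting from $W_k$.
\State Apply $\Pi_r$ to the result to obtain $W_{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\cM\subset\R^{N\times M}$ be the manifold of matrices of rank $r$, with the Frobenius metric. Define probability measures on $\cM$ by
\[
d\pi\propto e^{-NL}\,d\mathrm{vol},\qquad d\pi_0\propto e^{-N\|W\|_F^2/2}\,d\mathrm{vol}.
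\]
The law $\pi_0$ is the rank $r$ analogue of Gaussian initialization. It does not depend on the data.

\begin{lem}[Frequent pruning]\label{lem:diff}
Let $\ell$ be smooth with bounded first and second derivatives, and fix $N,M,r$. As $h\to0$, the process $W_{\lfloor t/h\rfloor}$ converges in law to the diffusion $W(t)$ on $\cM$ with generator $\mathcal L=N^{-1}\Delta_{\cM}-\ip{\nabla L}{\nabla_{\cM}}$. This diffusion never leaves $\cM$ and is reversible with respect to $\pi$.
\end{lem}

See Subsection \ref{pf:diff} for the proof.

\section{Mathematical Description of the Repeatedly Pruned Layer}\label{sec:res}

\subsection{Assumptions on the loss and the training time}

We first treat frequent pruning, so that $h\to0$ before $N\to\infty$. Fixed $h$ is treated in Subsection \ref{sec:h}. We suppose that
\[
\frac MN\to c,\qquad \frac rN\to p\in(0,\min(1,c)),\qquad\text{and set}\quad n=N+M-r,\quad q=1+c-p .
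\]

\textbf{Assumption 1} (general loss): The function $\ell$ is smooth with bounded first and second derivatives. It depends on $W$ only through $WV$, where $V$ is an $M\times d$ matrix with orthonormal columns and $d=o(N)$.

This covers the cross-entropy loss of a DNN with $\tanh$ activations, as a function of one layer with the others frozen, on a training set of size $o(N)$.

\textbf{Assumption 2} (convex loss of low rank): We have $\ell(W)=\Phi(U^TWV)$, where $U$ and $V$ have $d$ orthonormal columns and $d$ is fixed. The function $\Phi$ is fixed, smooth and convex, with bounded first and second derivatives.

This is a special case of Assumption 1. It covers the basic loss. It also covers the cross-entropy loss of a linear network on a fixed training set, with frozen outer layers $V$ and $U^T$.

\textbf{Assumption 3} (training time): The law $\mu_0$ of $W(0)$ has relative entropy $H(\mu_0|\pi)=o(NT_N)$. The \emph{pruned layer} is $W=W(\tau)$, where $\tau$ is an independent uniform time in $[0,T_N]$.

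\begin{remark}
Assumption 3 includes the equilibrium $\mu_0=\pi$. Under Assumption 2 it also holds for the random initialization $\mu_0=\pi_0$ and \emph{any} $T_N\to\infty$, however slowly; see Subsection \ref{pf:stat}.
\end{remark}

\subsection{Key technical Lemma: the pruned layer contains a Gaussian matrix of a different shape}

Let $Q$ be the orthogonal projection onto the row space of $W$.

\begin{lem}\label{lem:key}
Under Assumptions 1 and 3, the pruned layer can be realized so that, with probability tending to one,
\begin{equation}\label{rep}
W^TW=PZ^TZP^T,\qquad P^TV=\begin{pmatrix}(V^TQV)^{1/2}\\0\end{pmatrix},\qquad
Z=\begin{pmatrix}\Gamma^{1/2}&G_1\\0&G_2\end{pmatrix}\in\R^{n\times r}.
\end{equation}
Here $P$ has $r$ orthonormal columns and $\Gamma$ is a positive definite $d\times d$ matrix. The block $G=\binom{G_1}{G_2}$ satisfies $\|G-G'\|_F\to0$ in probability, for an $n\times(r-d)$ Gaussian matrix $G'$.
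\end{lem}

See Subsection \ref{pf:key} for the proof. Since $G$ is $Z$ with $d$ columns deleted, interlacing and the MP theorem for $G'$ give the bulk at once.

\begin{thm}[The bulk]\label{thm:bulk}
Under Assumptions 1 and 3, the empirical distribution of the $r$ non-zero eigenvalues of $W^TW$ converges in probability to
\[
\frac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi p\,x}\,\mathbf 1_{[\lambda_-,\lambda_+]}(x)\,dx,\qquad \lambda_\pm=(\sqrt q\pm\sqrt p)^2 .
\]
\end{thm}

A single pruning leaves the upper piece of an MP distribution. Repeated pruning leaves a whole MP distribution, with aspect ratio $p/q$.

\subsection{Repeated Pruning Theorem: how pruning moves the detection threshold}

Define
\[
F(\xi)=\frac{(p+\xi)(q+\xi)}{(1+\xi)(c+\xi)}=1-\frac{(1-p)(c-p)}{(1+\xi)(c+\xi)} .
\]
On $[0,\infty)$ this function is increasing and concave, with values in $(0,1)$. So for each $\theta\ge0$ the equation
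\begin{equation}\label{cubic}
\xi=\theta^2F(\xi)
\end{equation}
has a unique solution $\xi(\theta)\ge0$, which is continuous and strictly increasing in $\theta$. Substitution shows that $\xi(\theta)=\sqrt{pq}$ at the value $\theta=\bar\theta$ given by
\begin{equation}\label{thr}
\frac1{\bar\theta^{\,2}}=\frac1{1+\sqrt{pq}}+\frac1{c+\sqrt{pq}} .
\end{equation}

\begin{thm}[The Repeated Pruning Theorem]\label{thm:main}
Take the basic loss, let Assumption 3 hold, and put $\xi_i=\xi(\theta_i)$. Then, in probability,
\[
\sigma_i'^2\to\begin{cases}(p+\xi_i)(q+\xi_i)/\xi_i>\lambda_+,&\theta_i>\bar\theta,\\ \lambda_+,&\theta_i\le\bar\theta,\end{cases}
\qquad\text{and}\qquad\sigma_{d+1}'^2\to\lambda_+ .
\]
If $\theta_i>\bar\theta$ is simple, then for $j\le d$,
\[
\ip{u_i'}{u_j}^2\to\delta_{ij}\frac{\xi_i^2-pq}{\xi_i(\xi_i+1)},\qquad
\ip{v_i'}{v_j}^2\to\delta_{ij}\frac{\xi_i^2-pq}{\xi_i(\xi_i+c)} .
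\]
\end{thm}

As $p\to\min(1,c)$ we have $pq\to c$ and $\xi_i\to\theta_i^2$, and we recover \eqref{classical}. For every smaller $p$ there is a strict gain.

\begin{cor}\label{cor}
The threshold $\bar\theta$ increases strictly from $\sqrt{c/(1+c)}$ to $c^{1/4}$ as $p$ goes from $0$ to $\min(1,c)$. For every simple $\theta_i>\bar\theta$, the limits of $\ip{u_i'}{u_i}^2$ and $\ip{v_i'}{v_i}^2$ are strictly larger than for $R+S$.
\end{cor}

For a general convex loss, the signal is determined self-consistently. For a $d\times d$ matrix $\Theta$, let $\cA(\Theta)$ be obtained by replacing each singular value $\theta$ by $\theta F(\xi(\theta))$.

\begin{thm}[Convex losses]\label{thm:convex}
Under Assumptions 2 and 3, the equation $\Theta=-\nabla\Phi(\cA(\Theta))$ has a unique solution $\Theta_*$, and $U^TWV\to\cA(\Theta_*)$ in probability. The conclusions of Theorem \ref{thm:main} hold with $S=U\Theta_*V^T$.
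\end{thm}

These three results are proved in Appendix C.

\begin{remark}\label{rem:add}
The pruned layer is not ``pruned noise plus $S$''. Let $R_0\sim\pi_0$. Its $D$-transform at the edge, in the sense of \cite{BGN}, is $(1+\sqrt{pq})(c+\sqrt{pq})/(c\lambda_+)=\bar\theta^2/c$. The threshold for $R_0+S$ is therefore $\sqrt c/\bar\theta$, which is \emph{above} $c^{1/4}$.
\end{remark}

\begin{remark}
We compare two procedures with the same loss and the same noise level. There is no conflict with detection limits for a single sample of $R+S$, because Algorithm \ref{alg} acts on the layer many times.
\end{remark}

\subsection{Simple examples}

\begin{ex}
For a square layer, $\bar\theta=(\sqrt p+\sqrt{2-p})/2$. Let $d=1$ and $\theta_1=1$. Training and then pruning just above the MP edge returns the zero matrix. If instead we keep $10\%$ of the singular values throughout training, then $\bar\theta\approx0.847$ and $\xi_1\approx0.729$. The layer has an outlier at $1.729$, above the edge $1.695$, and both squared overlaps are about $0.27$.
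\end{ex}

\begin{ex}
For a thin layer the gain can be arbitrarily large, since $c^{1/4}/\sqrt{c/(1+c)}\to\infty$ as $c\to0$. For $c=0.01$ the threshold falls from $0.316$ towards $0.0995$.
\end{ex}

\subsection{Pruning at a fixed interval: why some of the bulk should be retained}\label{sec:h}

Now fix $h>0$. Take $N=M$ and the basic loss with $S=\theta uv^T$. Put
\[
\rho=e^{-h},\qquad\sigma=\sqrt{1-\rho^2},\qquad\beta=(1-\rho)\theta .
\]
Training for time $h$ sends $W_k$ to $\rho W_k+\beta uv^T+\sigma R_{k+1}$, with independent Gaussian matrices $R_k$.

Suppose first that we always delete the \emph{entire} bulk, by cutting slightly above its edge. The initialization $R_0$ is then pruned to zero. If $\beta\le\sigma$, the matrix $\beta uv^T+\sigma R_{k+1}$ has no outlier, so the layer remains zero for exponentially many steps (Lemma \ref{lem:step}(i)). Thus nothing is learned unless $\theta>\sqrt{(1+\rho)/(1-\rho)}$, and this bound diverges as $h\to0$. Keeping one singular value changes the outcome. Define
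\[
\theta_h=\begin{cases}\sqrt{\dfrac{1+\rho}{1-\rho}},&\rho\le\frac12,\\[3mm]
\dfrac{\sqrt{1+\rho}}{\sqrt\rho+\sqrt{2\rho-1}},&\rho\ge\frac12,\end{cases}
\qquad
s_*=\begin{cases}2\sigma,&\rho\le\frac12,\\ \sqrt{1+1/\rho},&\rho\ge\frac12.\end{cases}
\]

\begin{thm}[Sharp threshold for every pruning interval]\label{thm:h}
Run Algorithm \ref{alg} with $r=1$ and $W_0=\Pi_1(R_0)$, and let $W_k=s_ka_kb_k^T$ be the SVD.
\begin{enumerate}
\item[(a)] Let $0\le\theta<\theta_h$. For every $\eta>0$ there are $\kappa,k_0>0$ such that, with probability tending to one, $|\ip{a_k}u|,|\ip{b_k}v|\le\eta$ for all $k\le e^{\kappa N}$, and $|s_k-s_*|\le\eta$ for all $k_0\le k\le e^{\kappa N}$.
\item[(b)] Let $\theta>\theta_h$. There are $\eta,\kappa,C>0$ such that, with probability tending to one, $\ip{a_k}u\ip{b_k}v\ge\eta$ for all $C\log N\le k\le e^{\kappa N}$.
\end{enumerate}
\end{thm}

See Appendix D for the proof.

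\begin{remark}
We have $\theta_h<1$ if and only if $\rho^2+\rho>1$, that is, $h<\log\frac{1+\sqrt5}2$. Less frequent pruning is worse than pruning once at the end. The worst interval is $h=\log2$, where $\theta_h=\sqrt3$. As $h\to0$ we get $\theta_h\to1/\sqrt2$, which agrees with \eqref{thr} as $p\to0$, although the limits are taken in the opposite order. For $h=0.1$, deleting the whole bulk requires $\theta>4.47$, while keeping one singular value requires only $\theta>0.746$. This gives one mechanism for the observation in \cite{BSSZ} that part of the bulk should be kept.
\end{remark}

\begin{remark}
For $\rho>1/2$ we have $s_*>2\sigma$. So even when $S=0$, the algorithm sustains an outlier above the MP edge. In a layer that has been pruned before, an outlier need not carry information.
\end{remark}

\begin{remark}
We do not determine the threshold when $h$ is fixed and $r$ is proportional to $N$. Nor do we estimate how small $h$ must be, in terms of $N$, for Lemma \ref{lem:diff} to be accurate.
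\end{remark}

\section{Appendix A: Known results used in the proofs}

\subsection{Spiked covariance matrices}

\begin{thm}[\cite{BS,Paul}]\label{thm:paul}
Let $n/N\to q$ and $r/N\to p\in(0,q)$, and fix $\xi_1\ge\dots\ge\xi_d\ge0$. Let $Z$ be an $n\times r$ Gaussian matrix whose $i$th column is multiplied by $\sqrt{1+\xi_i/q}$ for $i\le d$. The $i$th eigenvalue of $Z^TZ$ tends in probability to $(p+\xi_i)(q+\xi_i)/\xi_i$ if $\xi_i>\sqrt{pq}$. Otherwise, and for $i=d+1$, it tends to $(\sqrt p+\sqrt q)^2$. If $\xi_i>\sqrt{pq}$ is simple and $j\le d$, the squared $j$th coordinate of the $i$th eigenvector tends to $\delta_{ij}(\xi_i^2-pq)/(\xi_i(\xi_i+p))$.
\end{thm}

\subsection{Volume, transport and entropy}

In SVD coordinates, the volume of $\cM$ is the product of Haar measures for the two frames and a constant multiple of
\begin{equation}\label{vol}
\prod_{i\le r}\sigma_i^{N+M-2r}\prod_{i<j}|\sigma_i^2-\sigma_j^2|\,d\sigma .
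\end{equation}
Since $N+M-2r=n-r$, the singular values under $\pi_0$ are those of an $n\times r$ Gaussian matrix; compare \cite{Be}.

Let $\gamma_N$ be the law of a Gaussian matrix and let $\psi^2\gamma_N$ be a probability measure. Gross's logarithmic Sobolev inequality and Talagrand's transport inequality \cite[Chapters 5 and 9]{BGL} bound the quadratic Wasserstein distance:
\begin{equation}\label{tal}
\mathcal W_2(\psi^2\gamma_N,\gamma_N)^2\le\frac2NH(\psi^2\gamma_N|\gamma_N)\le\frac4{N^2}\int\|\nabla\psi\|_F^2\,d\gamma_N .
\end{equation}
The map $X\mapsto(X^TX)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm \cite{AY}.

Finally, consider a non-exploding diffusion with reversible law $\pi$ and Dirichlet form $\mathcal E$. If $f_t\pi$ is its law at time $t$, then entropy dissipation \cite[Section 5.2]{BGL} gives
\begin{equation}\label{diss}
4\int_0^T\mathcal E(\sqrt{f_t})\,dt\le H(f_0\pi|\pi).
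\end{equation}

\subsection{Adding noise to a square matrix of low rank}

Write $\widehat X=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$. For $x\ge\sigma$ put $y(x)=x+\sigma^2/x$ and $m(x)=\sqrt{1-\sigma^2/x^2}$. For $0\le x\le\sigma$ put $y(x)=2\sigma$ and $m(x)=0$. Let $g(\lambda)=(\lambda-\sqrt{\lambda^2-4\sigma^2})/(2\sigma^2)$ be the Stieltjes transform of the semicircle law, so that $g(y(x))=1/x$ for $x\ge\sigma$.

Here and in Appendix D, $o(1)$ denotes a quantity that exceeds any fixed tolerance with probability at most $e^{-\kappa N}$ for large $N$, where $\kappa>0$ depends on the tolerance.

\begin{lem}\label{lem:step}
Fix $K,\gamma,\gamma_1>0$. Let $X$ be $N\times N$ of rank at most two, with singular values $K\ge x_1\ge x_2$ and top singular vectors $\tilde a,\tilde b$. Let $a',b'$ be the top singular vectors of $X+\sigma R$, and let $H=\widehat X+\sigma\widehat R$. The following hold uniformly in $X$ and in the deterministic unit vectors involved.
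\begin{enumerate}
\item[(i)] The top two singular values of $X+\sigma R$ are $y(x_1)+o(1)$ and $y(x_2)+o(1)$.
\item[(ii)] If $x_2\le\max(x_1,\sigma)-\gamma$, then $(\ip{a'}u,\ip{b'}v)=\pm m(x_1)(\ip{\tilde a}u,\ip{\tilde b}v)+o(1)$.
\item[(iii)] If $x_2=0$ and $x_1\ge\sigma+\gamma$, then $\ip e{(\lambda-H)_\perp^{-1}e'}=g(\lambda)\ip e{e'}+o(1)$ for $e,e'\in\ker\widehat X$, simultaneously for all $\lambda\ge2\sigma+\gamma_1$. The subscript means that the top eigenvector of $H$ is omitted.
\end{enumerate}
\end{lem}

\begin{proof}
These facts are standard, and we recall how to obtain them in this form. Part (i) holds in probability by \cite{BGN}. The isotropic law \cite{BEKYY} and the resolvent identity give, for non-real $\lambda$,
\[
\ip e{(\lambda-H)^{-1}e'}-\ip e{(1/g(\lambda)-\widehat X)^{-1}e'}\to0 .
\]
Hence $\ip e{\psi(H)e'}-\ip e{\tilde\psi(\widehat X)e'}\to0$ for bounded Lipschitz $\psi$. Here $\tilde\psi(x)=\int\psi\,d\nu_x$, and $\nu_x$ has Stieltjes transform $g/(1-xg)$. This measure consists of a density on $[-2\sigma,2\sigma]$ and an atom of mass $m(|x|)^2$ at $\sign(x)y(|x|)$. The convergence is uniform because, by rotational invariance, only finitely many bounded parameters matter. The singular values and $\ip e{\psi(H)e'}$ are Lipschitz in $R$, so Gaussian concentration gives the exponential bounds.

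For (ii), fix a small $\gamma'$. If $x_1\ge\sigma+\gamma'$, choose $\psi$ equal to one near $y(x_1)$ and zero up to slightly above $y(x_2)$. If $x_1<\sigma+\gamma'$, choose $\psi$ equal to one above $2\sigma-\gamma'$ and zero below $2\sigma-2\gamma'$. In that case both sides of (ii) are uniformly small as $\gamma'\to0$. For (iii), take $\psi(t)=(\lambda-t)^{-1}$, cut off just above $2\sigma$, and use a finite net of values of $\lambda$.
\end{proof}

\section{Appendix B: Approximation of the pruned layer by a Gaussian matrix}

In Appendices B and C, the gradient of a function on $\cM$ and the divergence of a tangent field are intrinsic.

\subsection{Proof of Lemma \ref{lem:diff}}\label{pf:diff}

Near $\cM$, the map $\Pi_r$ is the smooth nearest point projection onto $\cM$. For $f\in C_c^\infty(\cM)$, the function $f\circ\Pi_r$ is thus constant in the normal directions. At points of $\cM$ its Euclidean gradient and Laplacian equal $\nabla f$ and $\Delta_\cM f$. By It\^o's formula,
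\[
h^{-1}\E[f(W_{k+1})-f(W_k)\mid W_k=W]\to\mathcal Lf(W)
\]
locally uniformly on $\cM$. A step larger than a fixed size has probability $o(h)$, also locally uniformly. The convergence theorem for Markov chains \cite[Chapter 11]{SV} now applies, provided that the diffusion does not explode.

To check this, let $\Psi=\sum_{i\le r}\log\sigma_i$, which is smooth on $\cM$. The singular values have orthonormal gradients, so \eqref{vol} gives
\[
\Delta_\cM\Psi=(N+M-2r-1)\sum_i\sigma_i^{-2},\qquad\|\nabla\Psi\|_F^2=\sum_i\sigma_i^{-2},\qquad\ip W{\nabla\Psi}=r .
\]
Also $\Delta_\cM\|W\|_F^2=2rn$. Since $N+M-2r-1\ge1$ and $\nabla\ell$ is bounded, $\mathcal L(\|W\|_F^2-\Psi)$ is bounded above. The function $\|W\|_F^2-\Psi$ is positive and has compact sublevel sets in $\cM$, so there is no explosion. Reversibility follows from $\mathcal Lf=N^{-1}e^{NL}\dv(e^{-NL}\nabla f)$. \qed

\subsection{The pruned layer is nearly stationary}\label{pf:stat}

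The Dirichlet form of the diffusion is the closure of $N^{-1}\int\|\nabla\varphi\|_F^2\,d\pi$ on $C_c^\infty(\cM)$. The density of $W(\tau)$ is the time average $\bar f$ of $f_t$. By \eqref{diss} and the convexity of $f\mapsto\mathcal E(\sqrt f)$,
\[
\mathcal E(\bar f^{1/2})\le H(\mu_0|\pi)/(4T_N)=o(N).
\]
Approximate $\bar f^{1/2}$ in the form norm by a smooth function of compact support. This changes the law by a vanishing amount in total variation, which does not affect convergence in probability. So from now on we assume that
\begin{equation}\label{near}
W\sim\varphi^2\pi,\qquad\varphi\in C_c^\infty(\cM),\qquad \mathcal I:=\int\|\nabla\varphi\|_F^2\,d\pi=o(N^2).
\end{equation}
This is the only use of the dynamics.

Under Assumption 2 we have $|\ell|\le C(1+\|W\|)$. Under $\pi_0$, the norm $\|W\|$ is that of a Gaussian matrix, so Gaussian concentration gives
\[
H(\pi_0|\pi)=N\E_{\pi_0}\ell+\log\E_{\pi_0}e^{-N\ell}=O(N).
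\]
This proves the remark after Assumption 3.

\subsection{Proof of key technical Lemma \ref{lem:key}}\label{pf:key}

We first construct $W\sim\pi_0$. Choose a uniformly random $r$-dimensional subspace of $\R^M$, with projection $Q$. Let $P=P(Q)$ be an orthonormal basis of it whose first $d$ columns are $QV(V^TQV)^{-1/2}$. Then $P^TV$ is as in \eqref{rep}. Independently, choose a Haar frame $O\in\R^{N\times r}$, the Gram matrix $\Gamma$ of an $n\times d$ Gaussian matrix, and an $n\times(r-d)$ Gaussian matrix $G$. Set
\begin{equation}\label{lift}
W=O\begin{pmatrix}\Gamma^{1/2}&G_1\\0&(G_2^TG_2)^{1/2}\end{pmatrix}P^T .
\end{equation}
Then \eqref{rep} holds. Given $Q$, the law of $WP$ is invariant under left rotations. Its Gram matrix $Z^TZ$ is distributed as that of an $n\times r$ Gaussian matrix, as one sees by rotating the first $d$ columns of the latter into the first $d$ coordinates. These two properties determine the law of $WP$. By \eqref{vol} they also hold under $\pi_0$, so $W\sim\pi_0$.

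In \eqref{lift}, \emph{the product $WV$ does not depend on $G$}. Thus, after we reweight by $e^{-N\ell(W)}$ to obtain $\pi$, the matrix $G$ is still Gaussian and independent of $(O,Q,\Gamma)$.

Reweight once more by $\varphi(W)^2$. Given $(O,Q,\Gamma)$, the law of $G$ is now proportional to $\psi^2\gamma_N$, where $\psi(G)=\varphi(W)$. The map $G\mapsto W$ is $\sqrt2$-Lipschitz, so $\|\nabla\psi\|_F^2\le2\|\nabla\varphi\|_F^2$. Apply \eqref{tal} conditionally and average. This couples $G$ to a Gaussian matrix $G'$ with
\begin{equation}\label{couple}
\E\|G-G'\|_F^2\le8\,\mathcal I/N^2 ,
\end{equation}
and \eqref{near} finishes the proof. \qed

\section{Appendix C: Proof of the Repeated Pruning Theorem}

We prove Theorem \ref{thm:convex}. Theorem \ref{thm:main} is the case in which $-\nabla\Phi$ is the constant $\diag(\theta_i)$. By Lemma \ref{lem:key}, we need the limits of $\Gamma$ and $V^TQV$. We obtain them from three integrations by parts. Define the $d\times d$ matrices
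\[
A=U^TWV,\qquad B=V^T(I-Q)V,\qquad\Lambda=V^TW^TWV,\qquad\Theta=-\nabla\Phi(A),\qquad\Xi=\Theta^TA .
\]
The Euclidean gradient of $L$ is $W-U\Theta V^T$.

\subsection{Three identities}

\begin{lem}\label{lem:id}
Assume \eqref{near}, and let the first two derivatives of $\Phi$ be bounded uniformly in $N$. Then $\|W\|$ is bounded in probability. Up to errors that tend to zero in probability,
\begin{equation}\label{ids}
\Lambda=I+\Xi-(1-p)B,\qquad B(cI+\Xi)=(c-p)I,\qquad A(I+\Xi)=\Theta\Lambda .
\end{equation}
\end{lem}

\begin{proof}
Write $\varphi^2\pi=\varphi_0^2\pi_0$, where $\varphi_0\propto\varphi e^{-N\ell/2}$. Since $\nabla\ell$ is uniformly bounded, $\int\|\nabla\varphi_0\|_F^2\,d\pi_0=O(N^2)$. Apply \eqref{couple} with $\pi_0$, $\varphi_0$ and $d=0$. In that case $\|W\|=\|G\|$, so $\E\|W\|^2=O(1)$.

For a locally Lipschitz tangent field $X$, put $\mathcal DX=N^{-1}\dv X-\ip{\nabla L}X$. Integration by parts gives
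\begin{equation}\label{ibp}
|\E\,\mathcal DX|=\frac2N\Big|\int\varphi\ip{\nabla\varphi}X\,d\pi\Big|\le\frac{2\sqrt{\mathcal I}}N\sup\|X\|_F .
\end{equation}

We need two formulas for a constant $M\times M$ matrix $T$. The field $WT$ is tangent to $\cM$. Its divergence is the trace of $Y\mapsto YT$ on $\R^{N\times M}$ minus the trace on the normal space $\{Y:W^TY=0,\ YQ=0\}$. Also, the row space of $W(I+tT)$ is the image of that of $W$ under $I+tT^T$. Therefore
\begin{equation}\label{calc}
\dv(WT)=N\tr T-(N-r)\tr((I-Q)T),\qquad \partial_{WT}Q=QT(I-Q)+(I-Q)T^TQ .
\end{equation}
If $T$ depends on $W$, the divergence has the extra term $\sum_{ij}\partial_{WE_{ij}}T_{ij}$, where $E_{ij}$ are the matrix units. Fix a $d\times d$ matrix $E$, and write $p_N=r/N$ and $c_N=M/N$.

\emph{First field.} Let $X_1=WVEV^T$. Then $\dv X_1=N\tr E-(N-r)\tr(EB)$ and $\ip{\nabla L}{X_1}=\tr(E\Lambda)-\tr(E\Xi)$. Hence
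\[
\mathcal DX_1=\tr\big(E\,[I-(1-p_N)B-\Lambda+\Xi]\big).
\]

\emph{Second field.} Let $X_2=WT$ with $T=VEV^T(I-Q)$. The first formula in \eqref{calc} contributes $r\tr(EB)$. By the second, the extra term is
\[
-\tr(VEV^TQ)\tr(I-Q)-\ip{VEV^T(I-Q)}Q=-(M-r)\tr(E(I-B)).
\]
Moreover $\ip W{X_2}=0$ and $\ip{U\Theta V^T}{X_2}=\tr(EB\Xi)$. Hence
\[
\mathcal DX_2=\tr\big(E\,[B(c_NI+\Xi)-(c_N-p_N)I]\big).
\]

\emph{Third field.} Let $X_3=\Omega W$ with $\Omega=UEY^T-YE^TU^T$ and $Y=WV$. A constant antisymmetric $\Omega$ generates isometries of $\cM$, so only the dependence of $\Omega$ on $W$ contributes to the divergence. Since $\partial_{E_{ij}W}Y=E_{ij}Y$,
\[
\dv X_3=\sum_{ij}(UEY^TE_{ji}-E_{ij}YE^TU^T)_{ij}=-(N-1)\ip EA .
\]
Moreover $\ip W{X_3}=0$ and $\ip{U\Theta V^T}{X_3}=\ip E{\Theta\Lambda-A\Xi}$. Hence
\[
\mathcal DX_3=\ip E{\Theta\Lambda-A\Xi-(1-1/N)A}.
\]

It remains to pass from expectations to convergence in probability. Let $X$ be one of the three fields and let $f=\mathcal DX$. Let $\chi$ be a $1$-Lipschitz function of $\|W\|$, equal to one on $[0,K]$ and to zero beyond $K+1$. On $\{\|W\|\le K+1\}$, the quantities $\|X\|_F$, $f$ and $\partial_Xf$ are bounded uniformly in $N$. Indeed, $X$ has rank at most $2d$, and \eqref{calc} bounds the derivative of $B$ along $X_1$ and $X_2$. Now
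\[
\mathcal D(\chi fX)=\chi f^2+N^{-1}\partial_X(\chi f),
\]
so \eqref{ibp} gives $\E\chi f^2\le C_K(1+\sqrt{\mathcal I})/N\to0$. As $K$ and $E$ are arbitrary, \eqref{ids} follows.
\end{proof}

\subsection{The identities have only one solution}\label{pf:solve}

Suppose that \eqref{ids} holds exactly, with $\Xi=\Theta^TA$, with $\Lambda$ symmetric, and with $0\le B\le I$. The first identity shows that $\Xi$ is symmetric. The second gives $cI+\Xi=(c-p)B^{-1}$, so $\Xi\ge-pI$. In particular $I+\Xi$ is invertible. Substituting into the first and third identities, we obtain
\begin{equation}\label{sol}
I-B=(pI+\Xi)(cI+\Xi)^{-1},\qquad\Lambda=(I+\Xi)F(\Xi),\qquad A=\Theta F(\Xi),\qquad\Xi=\Theta^T\Theta F(\Xi).
\end{equation}
Let $\Xi e=\xi e$ with $e\ne0$. Then $F(\xi)\ge0$. Equality would force $\xi=-p$, and also $\xi=0$ by the last relation, so $F(\xi)>0$. That relation then shows that $e$ is an eigenvector of $\Theta^T\Theta$, with eigenvalue $\theta^2=\xi/F(\xi)$. Thus $\xi\ge0$ and $\xi=\xi(\theta)$. We conclude that
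\begin{equation}\label{sol2}
\Xi=\xi\big((\Theta^T\Theta)^{1/2}\big),\qquad A=\cA(\Theta).
\end{equation}

Next, $\cA$ is strictly monotone. Let $w$ be the odd extension of $\theta F(\xi(\theta))$. It is strictly increasing, and $\widehat{\cA(\Theta)}=w(\widehat\Theta)$. If $(\lambda_i,e_i)$ and $(\lambda_j',e_j')$ are the eigenpairs of $\widehat\Theta$ and $\widehat{\Theta'}$, then
\[
2\ip{\cA(\Theta)-\cA(\Theta')}{\Theta-\Theta'}=\sum_{ij}(w(\lambda_i)-w(\lambda_j'))(\lambda_i-\lambda_j')\ip{e_i}{e_j'}^2 ,
\]
which is positive unless $\Theta=\Theta'$. For two solutions of $\Theta=-\nabla\Phi(\cA(\Theta))$, the left side is non-positive because $\Phi$ is convex. So there is at most one solution. A solution $\Theta_*$ exists by Brouwer's theorem, since $\nabla\Phi$ is bounded.

By Lemma \ref{lem:id}, the triple $(A,B,\Lambda)$ is tight and each of its limit laws is supported on solutions of \eqref{ids}. Hence it converges in probability to the point given by \eqref{sol} and \eqref{sol2} with $\Theta=\Theta_*$.

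\subsection{Outliers and singular vectors}

After rotating the columns of $U$ and $V$, we may assume that $\Theta_*=\diag(\theta_i)$. By \eqref{rep}, $\Lambda=(I-B)^{1/2}\Gamma(I-B)^{1/2}$. So \eqref{sol} yields
\[
V^TQV\to\diag\Big(\frac{p+\xi_i}{c+\xi_i}\Big),\qquad\Gamma\to\diag(q+\xi_i).
\]
Let $Z'$ be obtained from $Z$ by replacing $\Gamma$ with its limit and $G$ with $G'$. Then $\|Z-Z'\|\to0$. In Theorem \ref{thm:paul}, the Gram matrix of the first $d$ columns also tends to $\diag(q+\xi_i)$. Rotating these columns into the first $d$ coordinates leaves the other columns Gaussian, and gives a matrix at vanishing distance from a copy of $Z'$. Eigenvalues, and eigenvectors of isolated simple eigenvalues, are stable under such perturbations. So the conclusions of Theorem \ref{thm:paul} hold for our $Z$, which proves the statement on $\sigma_i'$.

If $e_i'$ is the $i$th eigenvector of $Z^TZ$, then $v_i'=Pe_i'$. By \eqref{rep},
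\[
\ip{v_i'}{v_j}^2\to\delta_{ij}\,\frac{p+\xi_i}{c+\xi_i}\cdot\frac{\xi_i^2-pq}{\xi_i(\xi_i+p)}=\delta_{ij}\frac{\xi_i^2-pq}{\xi_i(\xi_i+c)} .
\]

For the left vectors, consider $W^T/\sqrt{c_N}$. It satisfies \eqref{near} with $N$ and $M$ exchanged and with $\Phi$ replaced by $A\mapsto\Phi(\sqrt{c_N}A^T)/c_N$. Its matrix $\Theta$ converges to $\Theta_*/\sqrt c$. Thus Lemmas \ref{lem:key} and \ref{lem:id} and the relations \eqref{sol}, \eqref{sol2} apply, with $(c,p,q,\theta_i^2)$ replaced by $(1/c,p/c,q/c,\theta_i^2/c)$. The solution of \eqref{cubic} becomes $\xi_i/c$, and the last display becomes $\delta_{ij}(\xi_i^2-pq)/(\xi_i(\xi_i+1))$. This proves Theorems \ref{thm:main} and \ref{thm:convex}. \qed

\subsection{Proof of Corollary \ref{cor}}

The product $pq=p(1+c-p)$ increases strictly from $0$ to $c$, so the first claim follows from \eqref{thr}. For $\theta\le c^{1/4}$ the unpruned overlaps vanish \cite{BGN}. Let $\theta>c^{1/4}$, and put $e=1-F(\xi)\in(0,1)$, $t_1=1+\xi$ and $t_2=1+\xi/c$. Then $pq=c(1-et_1t_2)$ and $\theta^2=\xi/(1-e)$. The limits of $1-\ip{u'}u^2$ with and without pruning are therefore
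\[
\frac{ct_2(1-et_1)}{\xi t_1}\qquad\text{and}\qquad\frac{c(1-e)(t_2-e)}{\xi(t_1-e)} .
\]
Since $t_1+1/t_1\ge2$, their ratio is
\[
\frac{(1-et_1)(1-e/t_1)}{(1-e)(1-e/t_2)}\le\frac{1-e}{1-e/t_2}<1 .
\]
For $v'$, the ratio is the same with $t_1$ and $t_2$ exchanged. \qed

\section{Appendix D: Proof of Theorem \ref{thm:h}}

One step sends $sab^T$ to the top singular triple $(s',a',b')$ of $X+\sigma R$, where
\[
X=\alpha ab^T+\beta uv^T,\qquad\alpha=\rho s .
\]
Put $z=(\varepsilon,\delta)=(\ip au,\ip bv)$, which is defined up to sign. Let $\zeta=\varepsilon+\delta$, $\omega=\varepsilon-\delta$, and
\[
|z|=|\zeta|+|\omega|=2\max(|\varepsilon|,|\delta|),\qquad D=|\zeta|-|\omega|=2\sign(\varepsilon\delta)\min(|\varepsilon|,|\delta|).
\]
Primes refer to the next step and tildes to the top singular vectors of $X$. The singular vector equations give
\begin{equation}\label{sv}
x_1\tilde\varepsilon=\alpha\varepsilon\ip b{\tilde b}+\beta\tilde\delta,\qquad x_1\tilde\delta=\alpha\delta\ip a{\tilde a}+\beta\tilde\varepsilon .
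\end{equation}
Statements about one step are conditional on the past and hold outside an event of probability $e^{-\kappa N}$. A union bound covers $e^{\kappa N/2}$ steps. Constants $C$, and those in $O(\cdot)$, do not depend on the small parameter $\eta$.

The map $s\mapsto y(\rho s)$ is non-decreasing and $\rho$-Lipschitz, with fixed point $s_*\le2$. Let $x_*=\max(\rho s_*,\sigma)$. It equals $\sigma$ for $\rho\le1/2$ and $\sqrt{\rho(1+\rho)}$ for $\rho\ge1/2$. In both cases
\[
\beta_*:=x_*(1-m(x_*))=(1-\rho)\theta_h .
\]
Initially $s_0=2+o(1)$, $|z_0|=o(1)$ and $\E|z_0|=O(N^{-1/2})$.

\subsection{Below the threshold}

Let $\beta<\beta_*$. When $z=0$ and $s\ge s_*$, the singular values of $X$ are $\alpha$ and $\beta$, and $\beta<x_*\le\max(\alpha,\sigma)$. So either $\beta<\alpha$ and $\tilde z=0$, or $x_1<\sigma$. By Lemma \ref{lem:step}(i),(ii), continuity and induction, for each fixed $k$ we have $z_k=o(1)$, and $s_k$ is within $o(1)$ of the $k$th iterate of $s\mapsto y(\rho s)$ from $2$. Thus the chain enters
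\[
\mathcal N=\{|s-s_*|\le\eta,\ |z|\le\eta\}
\]
after a bounded number of steps. It suffices to show that $\mathcal N$ is preserved when $\eta$ is small.

If $\rho<1/2$, then $x_1$ is bounded above by a constant smaller than $\sigma$ on $\mathcal N$. So $s'=s_*+o(1)$ and $z'=o(1)$.

If $\rho\ge1/2$, then $x_1=x_*+O(\eta)$ and $x_2=\beta+O(\eta)$. By \eqref{sv}, $|\tilde z|\le\alpha|z|/(x_1-\beta)$. Since $\alpha+\beta\varepsilon\delta\le x_1\le\alpha+\beta\tilde\varepsilon\tilde\delta$, we get $x_1=\alpha+O(\eta^2)$. Therefore
\[
|s'-s_*|\le\rho\eta+O(\eta^2)+o(1),\qquad|z'|\le\frac{\alpha\,m(x_1)}{x_1-\beta}\,\eta+o(1).
\]
As $\eta\to0$, the fraction tends to $x_*m(x_*)/(x_*-\beta)$. This is less than one because $\beta<\beta_*$, and (a) follows.

\subsection{Above the threshold}

Let $\beta>\beta_*$ and $K=(\beta+3)/(1-\rho)$. We choose $\eta$ small, and then $\eta_0$ small in terms of $\eta$. Define
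\[
\mathcal S=\{|z|\le\eta,\ D\ge-\eta_0\},\qquad\mathcal G=\{D\ge\eta_0\}.
\]
The chain starts in $\mathcal S$. We show that it moves to $\mathcal G$ and stays there. On $\mathcal S\cup\mathcal G$ we have $\alpha-\beta\eta^2\le x_1\le\alpha+\beta$, so Lemma \ref{lem:step}(i) preserves the condition $s\in[s_*-\eta,K]$.

The function $x(1-m(x))$ decreases on $[\sigma,\infty)$. Hence there is $\gamma>0$, independent of $\eta$, such that each $s$ in this range falls into one of two cases:
\[
\text{(I)}\quad\alpha\ge\sigma+\gamma\ \text{ and }\ (1-\beta/\alpha)_+\le m(\alpha)-\gamma;\qquad\qquad\text{(II)}\quad\alpha<\sigma+\gamma\le\beta-\gamma .
\]
In case (II) with $|z|\le\eta$, the top singular triple of $X$ is within $O(\eta)$ of $(\beta,u,v)$. Lemma \ref{lem:step}(ii) gives $D'\ge m(\beta)$, so the next state is in $\mathcal G$.

\medskip\noindent\textbf{Step 1: small overlaps grow.} We claim that in case (I), for $|z|\le\eta$,
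\begin{equation}\label{drift}
D'\ge D+\gamma_2|z|+\chi/\sqrt N ,
\end{equation}
where $\gamma_2\in(0,1)$ does not depend on $\eta$. Given the past, $\chi$ has uniformly sub-Gaussian tails. Moreover, for each $t$ there is $p_t>0$ with $\mathbb P(\chi\ge t\mid\text{past})\ge p_t$ for large $N$.

We add the noise first and the signal second. A circle denotes quantities for the top singular triple of $\alpha ab^T+\sigma R$. Write $m=m(\alpha)$. By Lemma \ref{lem:step}, $s^\circ=y(\alpha)+o(1)$, and we may choose signs so that $\ip{a^\circ}a$ and $\ip{b^\circ}b$ both equal $m+o(1)$. The law of $R$ is invariant under left rotations fixing $a$ and right rotations fixing $b$. Hence
\[
\varepsilon^\circ=\ip{a^\circ}a\,\varepsilon+q_1n_1,\qquad\delta^\circ=\ip{b^\circ}b\,\delta+q_2n_2 .
\]
Here $q_1^2=(1-\ip{a^\circ}a^2)(1-\varepsilon^2)$, and similarly for $q_2$, so both $q_i$ are bounded below with high probability. The $n_i$ are independent of each other and of the $q_i$, and each is a coordinate of a uniform unit vector in $\R^{N-1}$. With $n_\pm=q_1n_1\pm q_2n_2$,
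\begin{equation}\label{noise}
\zeta^\circ=m\zeta+n_++o(1)|z|,\qquad\omega^\circ=m\omega+n_-+o(1)|z| .
\end{equation}

Let $H^\circ=\alpha\widehat{ab^T}+\sigma\widehat R$, $f^\circ=(a^\circ,b^\circ)/\sqrt2$ and $f'=(a',b')/\sqrt2$. Choose the sign of $f'$ so that $\vartheta=\ip{f'}{f^\circ}\ge0$. The variational principle gives
\[
s^\circ+\beta\varepsilon^\circ\delta^\circ\le s'\le s^\circ+\beta\varepsilon'\delta' ,
\]
so $s'\ge2\sigma+\gamma_1$ for a constant $\gamma_1>0$. Projecting the eigenvector equation away from $f^\circ$ gives
\[
f'=\vartheta f^\circ+\frac\beta{\sqrt2}\,(s'-H^\circ)_\perp^{-1}(\delta'u,\varepsilon'v).
\]
In particular $1-\vartheta^2=O(|z'|^2)$. Now pair this equation with $(u,0)$ and $(0,v)$, which lie within $O(\eta)$ of $\ker\widehat{ab^T}$. With $\lambda=\beta g(s')>0$, Lemma \ref{lem:step}(iii) yields
\begin{equation}\label{lin}
(1-\lambda)\zeta'=\vartheta\zeta^\circ+O(\eta|z'|),\qquad(1+\lambda)\omega'=\vartheta\omega^\circ+O(\eta|z'|).
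\end{equation}
The second relation implies
\begin{equation}\label{om}
|\omega'|\le(1+C\eta)|\omega^\circ|+C\eta|\zeta'| .
\end{equation}
We next show that
\begin{equation}\label{ze}
|\zeta'|\ge\frac{|\zeta^\circ|}{m-\gamma/2}-C\eta|\omega^\circ| .
\end{equation}
Note that $|z^\circ|\le2\eta$. If $|z'|>\sqrt\eta$, then \eqref{om} gives $|\zeta'|\ge\sqrt\eta-C\eta$, which is enough. If $|z'|\le\sqrt\eta$, then $\vartheta=1-O(\eta)$, $s'=y(\alpha)+O(\eta)$ and $\lambda=\beta/\alpha+O(\eta)$. Since $x_1\ge\beta+\alpha\varepsilon\delta$, Lemma \ref{lem:step}(i) also gives $s'\ge y(\beta)-O(\eta)$, and so $\beta\le\alpha+O(\eta)$. By (I), $|1-\lambda|\le m-\gamma+O(\eta)$. Now \eqref{ze} follows from \eqref{lin} and \eqref{om}.

Combining \eqref{om} and \eqref{ze}, we find
\[
D'\ge\frac{|\zeta^\circ|}{m-\gamma/4}-(1+C\eta)|\omega^\circ| .
\]
We may assume $\zeta\ge0$. Insert \eqref{noise} and use $\gamma\le m\le m(K)<1$. For small $\eta$ we get
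\[
D'\ge(1+\gamma_2)|\zeta|-(1-\gamma_2)|\omega|+\frac\chi{\sqrt N},\qquad\chi=\sqrt N\Big(\frac{n_+}{m-\gamma/4}-2|n_-|\Big).
\]
This is \eqref{drift}. The variables $\sqrt Nn_i$ are sub-Gaussian and asymptotically standard normal. For $t>0$ we have $\chi\ge t$ whenever both $\sqrt Nq_in_i$ lie in $[t+1,t+2]$. This proves the claims on $\chi$.

\medskip\noindent\textbf{Step 2: the chain leaves $\mathcal S$ only through $\mathcal G$.} Consider case (I) on $\mathcal S$. Since $|z|\ge|D|$, \eqref{drift} gives $D'\ge-(1-\gamma_2)\eta_0-o(1)\ge-\eta_0$. Suppose that $|z'|>\eta$. If $|z|\ge\eta/8$, then
\[
D'\ge-\eta_0+\gamma_2\eta/8-o(1)\ge\eta_0 .
\]
If $|z|<\eta/8$, then \eqref{om} gives $|\omega'|\le\eta/6+C\eta|z'|$. Hence $D'=|z'|-2|\omega'|\ge\eta/2\ge\eta_0$.

\medskip\noindent\textbf{Step 3: $\mathcal G$ is preserved.} For $|z|\le\eta$ this follows from \eqref{drift} or from case (II). Let $|z|>\eta$, and choose signs so that $\varepsilon,\delta\ge\eta_0/2$. The matrix $X$ sends $b$ and $v$ to positive combinations of $a$ and $u$, and $X^T$ does the reverse. By the Perron--Frobenius theorem, $x_1$ is simple, $\tilde a$ is a positive combination of $a,u$, and $\tilde b$ is a positive combination of $b,v$. By compactness in $(\alpha,\varepsilon,\delta)$, the gap $x_1-x_2$ is bounded below.

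The two coefficients of the unit vector $\tilde a$ sum to at least one, so $\tilde\varepsilon\ge\varepsilon$. Likewise $\tilde\delta\ge\delta$. By \eqref{sv}, $x_1\tilde\varepsilon\ge\beta\tilde\delta$ and $x_1\tilde\delta\ge\beta\tilde\varepsilon$. Also $K\ge x_1\ge\max(\alpha,\beta)\ge\sigma+\gamma$. Hence $\tilde D\ge\beta\eta/K$, and Lemma \ref{lem:step}(ii) gives
\[
D'\ge m(\sigma+\gamma)\beta\eta/K-o(1)\ge\eta_0 .
\]

\medskip\noindent\textbf{Step 4: $\mathcal G$ is reached in logarithmic time.} Let $Y_k=\sqrt ND_k$ until the chain enters $\mathcal G$ or one of the exponentially unlikely events occurs. From then on let $Y_k=+\infty$. By \eqref{drift} and Step 2,
\[
Y_{k+1}\ge Y_k+\gamma_2|Y_k|+\chi_k .
\]
The negative parts satisfy $Y_{k+1}^-\le(1-\gamma_2)Y_k^-+|\chi_k|$, so $\E Y_k^-\le C$.

Fix $t,t'>0$ and an integer $k_1$. By Markov's inequality, with probability at least $1-C/t'$ we have $Y_k\ge-t'$ for at least half of the times $k<k_1$. At each such time, $Y_{k+1}\ge t$ with conditional probability at least $p_{t+t'}$. So the level $t$ is reached by time $k_1$, except with probability $C/t'+(1-p_{t+t'})^{k_1/2}$.

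Restart the clock at that moment. With probability at least $1-C/t$, we have $|\chi_j|\le\frac{\gamma_2}2t(1+\frac{\gamma_2}2)^j$ for all $j\ge0$. On this event, induction gives $Y_j\ge t(1+\gamma_2/2)^j$. This exceeds $\eta_0\sqrt N$ within $C\log N$ steps, where $C$ depends only on $\gamma_2$. Taking $t$, $t'$ and then $k_1$ large makes the failure probability arbitrarily small.

By Step 3 the chain then stays in $\mathcal G$ for exponentially many steps, and $\varepsilon\delta\ge\eta_0^2/4$ on $\mathcal G$. This proves (b). \qed

\end{document}
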